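\documentclass[envcountsame,envcountsect]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathrm{E}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\Y}{\mathrm{Y}}
\newcommand{\Pa}{\mathrm{P}}
\newcommand{\U}{\mathbin{\mathrm{U}}}
\newcommand{\Si}{\mathbin{\mathrm{S}}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\EX}{\mathrm{EX}}
\newcommand{\EF}{\mathrm{EF}}
\newcommand{\EFi}{\mathrm{EF}^{\infty}}
\newcommand{\Ei}{\mathsf{E}^{\infty}}
\newcommand{\bind}[1]{{\downarrow}#1.}
\newcommand{\rt}{\mathit{root}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\CTLs}{\ensuremath{\mathrm{CTL}^*}}
\newcommand{\FOi}{\ensuremath{\mathrm{FO}^{\infty}}}
\newcommand{\HE}[1]{\ensuremath{\mathrm{H}^{#1}\mathrm{PECTL}}}
\newcommand{\HS}[1]{\ensuremath{\mathrm{H}^{#1}\mathrm{PCTL}^*}}

\begin{document}

\title{Hybrid Branching-Time Logic with Fairness Is Polynomially Equivalent to Monadic Path Logic on Trees}
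\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Hybrid ECTL with past extends CTL by state variables, past modalities and one fairness modality, but it has no path formulas. It is shown that, over computation trees, path quantifiers can be traded for state variables at polynomial cost.

The main result translates every sentence of monadic path logic of length $n$ with $w$ variables into an equivalent hybrid formula of length $O(w^3n^2)$ with $O(w)$ state variables. For \CTLs, two state variables and linearly many distinct subformulas suffice.

If size is disregarded, the hybrid logic with $k\geq1$ state variables is exactly as expressive as \CTLs\ with the ability to count children up to $k+1$. In particular, a single variable yields all of monadic path logic on $d$-ary trees if and only if $d\leq4$.
\end{abstract}

\section{Introduction}

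Branching-time logics come in two styles. CTL and its extension ECTL by the fairness modality $\EFi$ (``on some path, infinitely often'') are built from a short list of modalities. In \CTLs\ and in monadic path logic (MPL), which is first-order logic with quantifiers over paths, one may fix a path and then make an arbitrarily complicated statement about it. The second style is stronger \cite{EH86}, and no finite list of \CTLs-definable modalities closes the gap \cite{RM01}.

Weber \cite{Weber07} equipped logics of the first style with a state variable, which can be bound to the current node and referred to later. His strongest logic, called \HE{1} here, has one variable, fairness and past modalities. It is modeled on the one-variable hybrid logic over words, which has elementary complexity and is as expressive as first-order logic \cite{SW07}. For trees, Weber studied the complexity, observed that his logics are contained in MPL, and asked for the expressive power of hybrid \CTLs.

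Subsequent work suggested that path formulas remain a substantial addition. With one variable, Boolean combinations of path modalities already make hybrid CTL exponentially more succinct \cite{KLSW09}, and satisfiability for hybrid \CTLs\ is non-elementary \cite{Weber09}. Without fairness, no number of variables lets hybrid CTL capture \CTLs\ \cite{KLSW09}.

We show that state variables and fairness together replace path quantifiers completely, and that they do so cheaply. Throughout, variables range over the nodes of a computation tree.

Our main result is a polynomial-time translation from MPL into the hybrid logic whose only modalities are $\EF$ and $\EFi$. It increases the number of variables by a constant factor, and linearly many variables are necessary. For \CTLs, even with past, a second construction needs just two state variables and produces linearly many distinct subformulas. Finally, we determine the expressive power for every fixed number $k\geq1$ of variables: hybrid ECTL with past and hybrid \CTLs\ both coincide with \CTLs\ extended by counting children up to $k+1$. This answers Weber's question. It also shows that his logic contains \CTLs\ and is expressively complete for MPL on binary trees.

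The closest earlier results are the expressive completeness theorems of Hafer and Thomas \cite{HT87} and of Moller and Rabinovich \cite{MR03}, which translate MPL into \CTLs, with counting in the case of unrestricted degree. First-order logic on trees is treated in \cite{IK89,Sch92,BDMMP26}, and a restricted hybrid \CTLs\ with past is reduced to \CTLs\ in \cite{BMMPS17}. Translations from MPL into \CTLs\ are necessarily non-elementary, already on words \cite{Sto74}, and decompositions of the Feferman--Vaught kind on which they rest also have non-elementary size \cite{DGKS07}. We are not aware of any earlier elementary bound for eliminating the path quantifiers of MPL in favor of finitely many modalities, with or without variables.

Our translation avoids this blow-up because it never lists types. A path is represented by two nodes that enclose a sample of its Ramsey factorization, and the sample is pushed down the tree whenever a further quantifier is met. Types are only compared with each other, which can be done by a short formula. Three ingredients are classical: B\"uchi's use of Ramsey's theorem \cite{Buc62}, the merging argument of Thomas \cite{Tho81}, and the abbreviation of iterated definitions \cite{FR79,Avi03}. The two-variable construction borrows the idea of guessing the recurring eventualities from \cite{EKS20}, where all exponentially many guesses are enumerated. It also uses evaluation on truncated paths \cite{EFH03} and a selection rule in the spirit of the latest appearance record \cite{GH82}.

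Section~\ref{sec:prelim} defines the logics and Section~\ref{sec:expr} determines their expressive power. The two succinct translations are given in Section~\ref{sec:succ}. The formula comparing types, on which the main theorem depends, is constructed in Section~\ref{sec:types}. Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

A \emph{tree} is a non-empty prefix-closed set $T\subseteq D^*$, for an arbitrary set $D$, in which every node has a child. Every node is labeled by a set of propositions. The root is $\varepsilon$, and $u\leq v$ means that $u$ is a prefix of $v$. A tree is \emph{$d$-ary} if every node has exactly $d$ children. A \emph{path} is an infinite branch starting at the root. Unless a degree is mentioned, our results are about all trees.

\subsection{Branching-Time Logics}

The state formulas $\varphi$ and path formulas $\psi$ of \CTLs\ with past are given by
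\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\E\psi,\qquad
\psi::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid\X\psi\mid\psi\U\psi\mid\Y\psi\mid\psi\Si\psi .
\]
The formula $\E\psi$ holds at a node $v$ if some path through $v$ satisfies $\psi$ at $v$. Until and since are non-strict, and $\Y\psi$ is false at the root. We write $\A\psi$ for $\neg\E\neg\psi$, $\mathrm{F}\psi$ for $\top\U\psi$, $\Pa\psi$ for $\top\Si\psi$, and $\mathrm{F}^\infty\psi$ for $\neg\mathrm{F}\neg\mathrm{F}\psi$. Past operators applied to state formulas do not depend on the path, so we omit the $\E$ in front of them.

\CTLs\ is the fragment without $\Y$ and $\mathrm{S}$. The logic $\CTLs[t]$ adds to \CTLs\ the state formulas $\D^j\varphi$ for $1\leq j\leq t$, meaning that at least $j$ children satisfy $\varphi$.

\subsection{Hybrid Branching-Time Logics}

\begin{definition}
\HS{k} extends \CTLs\ with past by the state formulas $x$, $\bind{x}\varphi$, $@_x\varphi$, $\rt$ and $@_{\rt}\varphi$, where $x$ is one of $k$ state variables. \HE{k} is its fragment in which temporal operators occur only in the forms
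\[
\EX\varphi,\quad\E(\varphi\U\varphi'),\quad\A(\varphi\U\varphi'),\quad\EFi\varphi,\quad\Y\varphi,\quad\varphi\Si\varphi'
\]
with state formulas $\varphi,\varphi'$.
\end{definition}

Formulas are evaluated at a node under an assignment of nodes to the variables. The atom $x$ holds exactly at the node assigned to $x$, and $\rt$ holds exactly at $\varepsilon$. The binder $\bind{x}$ assigns the current node to $x$. The operators $@_x$ and $@_{\rt}$ move the evaluation to the node of $x$ and to the root. Thus \HE{1} is the logic $\mathrm{HB}(\mathrm{X},\mathrm{U},\mathrm{F}^\infty,\mathrm{Y},\mathrm{S})$ of \cite{Weber07}, and \HS{k} is the hybrid \CTLs\ of \cite{KLSW09} with past operators added.

A formula is \emph{closed} if it has no free variables. Two formulas are \emph{equivalent} if they agree at the root of every tree when all variables are assigned the root. They are \emph{globally equivalent} if they agree at all nodes under all assignments. The \emph{length} of a formula is its number of symbols, each variable counting as one symbol.

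\subsection{Monadic Path Logic}

MPL has variables for nodes and for paths. Its formulas are built from the atoms $p(x)$, $x\leq y$ and $x\in\pi$ by Boolean connectives and quantifiers of both sorts. When we count variables, we count names of both sorts, and names may be reused. Writing out the semantics translates \HS{k} into MPL with linear length, using $k+3$ node variables and one path variable.

It is convenient to have a first-order notation for hybrid formulas. Let \FOi\ be first-order logic over the atoms $p(x)$, $\rt(x)$ and $x\leq y$, extended by the quantifier $\Ei z\,\theta$: \emph{some path contains infinitely many nodes $z$ that satisfy $\theta$}. This logic has no path variables.

\begin{lemma}\label{lem:fo}
Every \FOi-sentence with $k$ variables is equivalent to an \HE{k}-formula of linear length whose only modalities are $\EF$ and $\EFi$.
\end{lemma}
\begin{proof}
Replace the three kinds of atoms by $@_xp$, $@_x\rt$ and $@_x\EF y$. Replace $\exists z$ by $@_{\rt}\EF\bind{z}$ and $\Ei z$ by $@_{\rt}\EFi\bind{z}$ throughout.\qed
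\end{proof}

\section{Expressivity}\label{sec:expr}

In this section the number of variables is fixed and size is ignored.

\begin{theorem}\label{th:expr}
For every $k\geq1$, the logics \HE{k}, \HS{k} and $\CTLs[k+1]$ have the same expressive power.
\end{theorem}

The first logic is a fragment of the second. The two remaining inclusions are proved below, using two classical facts about first-order logic on words.
\begin{enumerate}
\item[(F1)] On $\omega$-words, every sentence is equivalent to a formula with $\X$ and $\mathrm{U}$ evaluated at the first position. On non-empty finite words, every sentence is equivalent to a formula with $\Y$ and $\mathrm{S}$ evaluated at the last position \cite{Kam68,GPSS80}.
\item[(F2)] Every first-order definable $\omega$-language is a finite union of sets $V\cdot\lim W$, where $V$ and $W$ are first-order definable sets of finite words, and $\lim W$ consists of the $\omega$-words with infinitely many prefixes in $W$ \cite{Tho81}.
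\end{enumerate}

\subsection{Expressing Path Formulas with One Variable}

\begin{proposition}
For $k\geq1$, every $\CTLs[k+1]$-formula is globally equivalent to a closed \HE{k}-formula.
\end{proposition}
\begin{proof}
We use induction, so assume that all proper state subformulas have been replaced by closed hybrid formulas. For $j\leq k+1$, the formula $\D^j\varphi$ is expressed by $\eta_1$, where
\[
\eta_h=\EX\Bigl(\varphi\wedge\bigwedge_{i<h}\neg x_i\wedge\bind{x_h}\Y\eta_{h+1}\Bigr)\ \ (h<j),\qquad
\eta_j=\EX\Bigl(\varphi\wedge\bigwedge_{i<j}\neg x_i\Bigr).
\]

Now consider $\E\psi$. Label every node by the truth values of the maximal state subformulas of $\psi$. Then $\psi$ describes a first-order definable $\omega$-language, and by (F2) it suffices to treat one set $V\cdot\lim W$. By (F1), take a past formula for the non-empty words of $V$. As in the simulation of forgettable past in \cite{Weber07}, we cut off its view at $x$: outside the state subformulas, replace $\Y\alpha$ by $\neg x\wedge\Y\alpha$ and $\alpha\Si\beta$ by $(\neg x\wedge\alpha)\Si\beta$. The resulting formula $\langle V\rangle$ holds at a node $v\geq x$ if and only if the word from $x$ to $v$ is in $V$. The required formula is
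\[
\bind{x}\EF\bigl(\langle V\rangle\wedge\EX\,\bind{x}\EFi\langle W\rangle\bigr),
\]
with the additional disjunct $\bind{x}\EFi\langle W\rangle$ if $V$ contains the empty word.\qed
\end{proof}

\subsection{Replacing Variables by Counting}

\begin{proposition}
Every \HS{k}-formula is equivalent to a $\CTLs[k+1]$-formula.
\end{proposition}
\begin{proof}
For an assignment $\bar u=(u_1,\dots,u_k)$ and a node $v$, let the \emph{skeleton} $S(\bar u,v)$ be the finite structure consisting of all prefixes of $u_1,\dots,u_k,v$. It carries the order $\leq$, constants for these $k+1$ nodes, and a unary predicate for every $\CTLs[k+1]$-formula, evaluated in the whole tree. We claim that for every state formula $\varphi$ there is a first-order sentence that holds in $S(\bar u,v)$ if and only if $\varphi$ holds at $v$ under $\bar u$. This suffices: at the root the skeleton is a single node, and the sentence becomes a Boolean combination of predicates.

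Atoms and Boolean connectives are immediate. The operators $\downarrow$ and $@$ lead to a skeleton that is a definable part of the given one, so we can relativize.

Consider $\E\psi$, and let $S=S(\bar u,v)$. For a path $\pi$ through $v$, let $S_\pi$ extend $S$ by the nodes of $\pi$ and by a predicate for $\pi$. For $v'\in\pi$, the skeleton $S(\bar u,v')$ is uniformly definable in $S_\pi$. By induction, some first-order sentence $\theta$ therefore holds in $S_\pi$ if and only if $\pi$ satisfies $\psi$ at $v$.

The structure $S_\pi$ arises from $S$ by attaching an $\omega$-word to the last node $z\geq v$ of $\pi$ in $S$. A node of $S$ precedes the positions of this word, and lies on $\pi$, exactly if it is $\leq z$. By the usual Ehrenfeucht--Fra\"iss\'e argument, $\theta$ is equivalent to a finite disjunction of conditions of the form ``$S\models\theta'(z)$ and the word satisfies $\theta''$'', with $\theta'$ and $\theta''$ first-order. By (F1), there is a $\CTLs[k+1]$-formula $\beta$ stating that some path, read from the current node on, satisfies $\theta''$.

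It remains to express in $S$ that some $z\geq v$ satisfies $\theta'$ and has a child outside $S$ that satisfies $\beta$. Since $z\geq v$, at most $k$ children of $z$ lie in $S$. Hence we may say that, for some $h\leq k$, exactly $h$ children of $z$ in $S$ satisfy $\beta$, and $z$ satisfies $\D^{h+1}\beta$.\qed
\end{proof}

MPL is as expressive as the union of the logics $\CTLs[t]$ \cite{MR03}; this also follows from Theorems~\ref{th:expr} and~\ref{th:main}. We obtain a branching-time counterpart of the completeness of the one-variable logic on words.

\begin{corollary}\label{cor:complete}
Let $k\geq1$.
\begin{enumerate}
\item[(a)] The bisimulation-invariant properties expressible in \HE{k} are exactly those expressible in \CTLs.
\item[(b)] On $d$-ary trees, \HE{k} is as expressive as MPL if and only if $d\leq2k+2$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Every tree is bisimilar to one in which each child occurs in at least $k+1$ isomorphic copies. There, $\D^j$ can be replaced by $\EX$ for all $j\leq k+1$.

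(b) Let $d\leq2k+2$. For $j>d$, the formula $\D^j\varphi$ is false. For $k+1<j\leq d$, it is equivalent to $\neg\D^{d-j+1}\neg\varphi$, and $d-j+1\leq k+1$.

Let $d\geq2k+3$. Consider the two $d$-ary trees in which $k+1$, respectively $k+2$, children of the root carry $p$, and all other labels are empty. Both roots have children of the same two isomorphism types, and at least $k+1$ of each. By induction on formulas, they agree on $\CTLs[k+1]$. But MPL distinguishes them.\qed
\end{proof}

In particular, the strictness of the inclusion of \HE{1} in MPL, remarked in \cite{Weber07}, holds on $d$-ary trees exactly for $d\geq5$.

\section{Succinct Elimination of Path Quantifiers}\label{sec:succ}

The route through (F1) and (F2) gives no polynomial bound. With one variable, no elementary translation from MPL can exist: on $1$-ary trees, \HE{1} has B\"uchi automata of elementary size \cite{SW07}, whereas first-order logic does not \cite{Sto74}. We now allow further variables, first for \CTLs\ and then for MPL. The two constructions are independent of each other.

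\subsection{Two Variables for \CTLs}

\begin{theorem}\label{th:two}
For every $k\geq0$, every \HS{k}-formula of length $n$ is globally equivalent to an \HE{k+2}-formula with $O(n)$ distinct subformulas.
\end{theorem}

Let $x$ and $y$ be the two new variables. We translate the subformulas $\E\psi$ from the inside out. The maximal state subformulas of $\psi$, which we call its \emph{atoms}, are then already translated, and neither $x$ nor $y$ is free in them. In what follows, subformulas of $\psi$ are not taken inside atoms.

Fix a path $\pi$ and identify its nodes with their positions $0,1,2,\dots$ Let $M$ be the set of subformulas $\alpha\U\beta$ of $\psi$ for which $\beta$ holds infinitely often on $\pi$. A position $c$ is \emph{late} for a subformula $\chi$ if, for every subformula $\alpha\U\beta$ of $\chi$ that is not in $M$, the formula $\beta$ fails at all positions $\geq c$. By ``late'' we mean late for $\psi$. The late positions are those from some position $c_0$ on.

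Given a late position, the truth of $\psi$ can be read off long finite prefixes. Suppose that $y$ is at position $z$ and that a formula $K$ holds exactly at the positions $c,\dots,z$ of $\pi$, where $c\leq z$. Let $I=\EF y$. For every subformula $\chi$, we define formulas $\chi^+$ (``confirmed'') and $\chi^-$ (``refuted''). Here $a$ is an atom.
\begin{align*}
a^+&=I\wedge a & a^-&=I\wedge\neg a\\
(\neg\alpha)^+&=\alpha^- & (\neg\alpha)^-&=\alpha^+\\
(\alpha\wedge\beta)^+&=\alpha^+\wedge\beta^+ & (\alpha\wedge\beta)^-&=\alpha^-\vee\beta^-\\
(\X\alpha)^+&=\EX\alpha^+ & (\X\alpha)^-&=\EX\alpha^-\\
(\Y\alpha)^+&=I\wedge\Y\alpha^+ & (\Y\alpha)^-&=I\wedge\neg\Y\neg\alpha^-\\
(\alpha\Si\beta)^+&=\alpha^+\Si\beta^+ & (\alpha\Si\beta)^-&=I\wedge\neg(\neg\alpha^-\Si\neg\beta^-)
\end{align*}
For $\chi=\alpha\U\beta$, let $\mu_\chi=@_{\rt}\EF(K\wedge\beta^+)$ and
\[
\chi^+=\E(\alpha^+\U\beta^+),\qquad
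\chi^-=\E\bigl(\beta^-\U((\alpha^-\wedge\beta^-)\vee(K\wedge\neg\mu_\chi))\bigr).
\]
So an eventuality that is not confirmed between $c$ and $z$ is assumed never to occur again. Each formula $\chi^\pm$ implies $I$, and thus defines a subset $\chi^\pm(c,z)$ of $\{0,\dots,z\}$. Let $m(c,z)$ be the set of until-formulas $\chi$ for which $\mu_\chi$ is true. None of these sets depends on how $\pi$ continues after $z$.

\begin{lemma}\label{lem:limit}
Let $c$ and $v$ be positions. For all sufficiently large $z$,
\begin{enumerate}
\item[(a)] $m(c,z)=m(c,z-1)$;
\item[(b)] $m(c,z)=M$ if and only if $c$ is late;
\item[(c)] if $c$ is late, then $v\in\psi^+(c,z)$ if and only if $\pi$ satisfies $\psi$ at $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We show by induction on $\chi$ that, from some $z$ on, the sets $\chi^\pm(c,z)$ can only grow with $z$. All clauses are monotone in $\alpha^\pm$, $\beta^\pm$, $I$ and $K$, as long as $\mu_\chi$ does not change. Once $\beta^+(c,z)$ only grows, $\mu_\chi$ changes at most once more. This proves both the claim and (a).

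(b), (c) Call $\chi$ \emph{settled} if the following two conditions hold. First, for all large $z$, the formula $\chi$ is true on $\chi^+(c,z)$ and false on $\chi^-(c,z)$. Second, each position lies in one of these two sets for all large $z$. We show by induction that $\chi$ is settled whenever $c$ is late for $\chi$.

For atoms and for all operators except $\mathrm{U}$, this is immediate: the clauses are sound, and the value at a position depends on finitely many values of the arguments. Let $\chi=\alpha\U\beta$ with $\alpha$ and $\beta$ settled. Then, for large $z$,
\begin{equation}\label{eq:bit}
\chi\in m(c,z)\iff\beta\text{ holds at some position}\geq c.
\end{equation}
The disjunct $K\wedge\neg\mu_\chi$ therefore holds only at positions where $\chi$ is false, which gives the first condition. For the second, take a position $i$. If $\beta$ holds at some position $\geq i$, let $j$ be the first one. For large $z$, both $\alpha$ and $\beta$ are confirmed or refuted at each of $i,\dots,j$, and so $\chi$ is confirmed or refuted at $i$. If there is no such $j$, then $\chi\notin M$. By lateness and (\ref{eq:bit}), $\mu_\chi$ is false for large $z$. Then $\chi$ is refuted at $i$ with witness $\max(i,c)$.

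If $c$ is late, all subformulas are settled. This gives (c), and (\ref{eq:bit}) gives $m(c,z)=M$ for large $z$. If $c$ is not late, take a minimal subformula $\chi$ for which it is not late. It has the form $\alpha\U\beta$ with $\alpha,\beta$ settled, and (\ref{eq:bit}) gives $\chi\in m(c,z)\setminus M$ for large $z$.\qed
\end{proof}

It remains to recognize a late position by a single fairness condition. A position $c\leq z$ is a \emph{border} at $z$ if $c=0$ or $m(c,z)\neq m(c-1,z)$. It is \emph{unstable} at $z$ if $c=z$ or $m(c,z)\neq m(c,z-1)$. The position \emph{selected} at $z$ is the last border that strictly precedes all unstable positions, if there is one.

\begin{lemma}\label{lem:select}
The position $c_0$ is selected at infinitely many $z$, and every position selected at infinitely many $z$ is late.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:limit}(a) and (b), for large $z$ no position $\leq c_0$ is unstable and $c_0$ is a border. The selected position then exists and is at least $c_0$. This proves the second claim.

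Let $f(z)$ be the least $c\in\{c_0,\dots,z\}$ with $m(c,z)\neq M$, or $z+1$ if there is none. By Lemma~\ref{lem:limit}(b), $f$ tends to infinity, so $f(z)>f(z-1)$ for infinitely many $z$. Take a large such $z$ and put $c=f(z-1)\leq z$. Since $m(\cdot,z)$ equals $M$ on $\{c_0,\dots,c\}$, none of $c_0+1,\dots,c$ is a border. Moreover, $c$ is unstable, because $c=z$ or $m(c,z-1)\neq M$. Hence $c_0$ is selected.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:two}]
By Lemmas~\ref{lem:limit}(c) and~\ref{lem:select}, the path $\pi$ satisfies $\psi$ at $v$ if and only if there is a position $c$ such that, for infinitely many $z$,
\begin{equation}\label{eq:normal}
c\text{ is selected at }z\quad\text{and}\quad v\in\psi^+(c,z).
\end{equation}
The second condition mentions three positions. But $c$ can be recomputed from $z$, and this is why two variables suffice.

Let $\mu_\chi$ be built with $K=I\wedge\Pa x$. If $y$ is at $z$, then $m_\chi=\bind{x}\mu_\chi$ holds at $c\leq z$ if and only if $\chi\in m(c,z)$. Likewise, $m'_\chi=\bind{x}@_y\Y\bind{y}\mu_\chi$ holds at $c<z$ if and only if $\chi\in m(c,z-1)$. With $\chi$ ranging over the until-subformulas of $\psi$, put
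\begin{align*}
\mathit{cand}&=I\wedge\Bigl(\rt\vee\bigvee_\chi\neg(m_\chi\leftrightarrow\Y m_\chi)\Bigr)\wedge\neg\Pa\Bigl(y\vee\bigvee_\chi\neg(m_\chi\leftrightarrow m'_\chi)\Bigr),\\
\mathit{sel}&=\mathit{cand}\wedge\neg\EX\,\EF\,\mathit{cand}.
\end{align*}
The formula $\mathit{sel}$ holds exactly at the position selected at $z$, and $x$ is not free in it. Let $\mathit{sel}'$ result from it by exchanging $x$ and $y$ outside the atoms, and let $\hat\psi$ be $\psi^+$ built with $K=I\wedge\Pa\,\mathit{sel}$. We translate $\E\psi$ by
\[
\bind{x}@_{\rt}\EF\,\bind{y}\EFi\bigl((\bind{x}@_y\mathit{sel}')\wedge(\bind{y}@_x\hat\psi)\bigr).
\]
In the scope of $\EFi$, the variable $x$ is at $v$, the variable $y$ is at $c$, and the current node is $z$. The two conjuncts together state (\ref{eq:normal}). The second implies $v\leq z$, so the path chosen by $\EFi$ passes through $v$.

We have used three copies of the system of formulas $\chi^\pm,\mu_\chi$, and a constant number of further subformulas for each operator of $\psi$. The atoms are shared. Summing over all subformulas $\E\psi$ gives $O(n)$.\qed
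\end{proof}

\subsection{A Polynomial Translation for Monadic Path Logic}

In MPL several paths can be in scope at once, and there is no short list of subformulas whose values describe a path. We work with Ehrenfeucht--Fra\"iss\'e types instead. The bound in our main theorem is on length, with no sharing of subformulas.

\begin{theorem}\label{th:main}
From an MPL-sentence of length $n$ with $w$ variables, one can compute in polynomial time an equivalent \HE{O(w)}-formula of length $O(w^3n^2)$ whose only modalities are $\EF$ and $\EFi$.
\end{theorem}

The number of variables is optimal up to a constant factor. The sentence ``at least $w$ nodes carry $p$'' has $w$ variables and, by the proof of Corollary~\ref{cor:complete}(b), requires at least $w-1$ state variables for $w\geq3$.

Fix $w$, a finite set $\Gamma$ of propositions, and a tree $T$. For nodes $a<b$, the \emph{segment} $T[a,b)$ has as its nodes all $z\geq a$ with $z\not\geq b$, and as its paths all paths of $T$ that contain $a$ but not $b$. Its \emph{spine} consists of the nodes $z$ with $a\leq z<b$. A \emph{piece} is either a segment, or $T$ itself with all its nodes and paths and with an empty spine. The nodes and paths of a piece are its \emph{objects}. A \emph{placement} is a partial map from the \emph{pebbles} $1,\dots,w$ to objects.

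We write $(A,s)\equiv_0(A',s')$ if $s$ and $s'$ place the same pebbles, on objects of the same sorts, and these satisfy the same statements of the forms $p(x)$ with $p\in\Gamma$, $x\leq y$, $x\in\pi$ and ``$x$ is on the spine''. We write $(A,s)\equiv_{i+1}(A',s')$ if $(A,s)\equiv_i(A',s')$ and, for every pebble $\ell$ and object $o$ of $A$, there is an object $o'$ of $A'$ with
\[
(A,s[\ell\mapsto o])\equiv_i(A',s'[\ell\mapsto o']),
\]
and vice versa. Empty placements are omitted.

This is the usual pebble game with $i$ rounds. The relation $\equiv_i$ is an equivalence of finite index. If $(T,s)\equiv_i(T,s')$, then $s$ and $s'$ satisfy the same MPL-formulas over $\Gamma$ of quantifier depth at most $i$ in the variables $v_1,\dots,v_w$, where pebble $\ell$ interprets $v_\ell$.

An object is \emph{away from} a node $c$ if it is a node $z\not\geq c$ or a path not containing $c$.

\begin{lemma}\label{lem:comp}
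\begin{enumerate}
\item[(a)] If $T[a,b)\equiv_iT[a',b')$ and $T[b,c)\equiv_iT[b',c')$, then $T[a,c)\equiv_iT[a',c')$.
\item[(b)] Let $c$ be a node of a piece $A$ that is not on the spine. Let $c=c_0<c_1<\cdots$ and $c=c'_0<c'_1<\cdots$ lie on paths $\pi$ and $\pi'$, with $T[c_j,c_{j+1})\equiv_iT[c'_j,c'_{j+1})$ for all $j$. Let every object placed by $s$ be $\pi$ or away from $c$, and let $s'$ result from $s$ by replacing $\pi$ with $\pi'$. Then $(A,s)\equiv_i(A,s')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call the given segments \emph{factors}. In (a), every object belongs to exactly one factor. In (b), this holds on the first side for every object that is neither $\pi$ nor away from $c$, and correspondingly on the second side. We answer a move in a factor by the winning strategy for that pair of factors, ignoring pebbles that lie elsewhere. In (b), we match $\pi$ on the first side with $\pi'$ on the second, and every object away from $c$ with itself.

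Statements within a factor are preserved by its strategy. A node of a factor precedes the nodes of later factors, and lies on their paths, exactly if it is on the spine of its own factor. The same condition says that it is on the whole spine in (a), and on $\pi$, respectively $\pi'$, in (b). It never precedes a node, or lies on a path, that belongs to an earlier factor or, in (b), is away from $c$. Finally, in (b), no node $\geq c$ is on the spine of $A$, and a node away from $c$ precedes the nodes $\geq c$, and lies on the paths through $c$, exactly if it is $<c$. So all atomic statements are preserved.\qed
\end{proof}

We now represent placements by tuples of nodes. A \emph{name} is a pair $(c,e)$ of nodes with $c<e$. Let $P_i(c,e)$ be the set of paths that contain nodes $c=c_0<c_1<\cdots$ with $T[c_j,c_h)\equiv_iT[c,e)$ for all $j<h$. Thus $e$ only supplies a sample of the repeated type, and the paths need not pass through it. Note that $P_{i+1}(c,e)\subseteq P_i(c,e)$.

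A \emph{description} $\delta$ is a list of $w$ pairs of nodes, its \emph{entries}. An entry $(c,e)$ is a name if $c<e$, stands for the node $c$ if $c=e$, and is \emph{empty} otherwise.

\begin{definition}
A description $\delta$ is \emph{$i$-admissible} for a piece $A$ if
\begin{itemize}
\item for every non-empty entry $(c,e)$, the node $c$ belongs to $A$;
\item for every name $(c,e)$ in $\delta$, the node $c$ is not on the spine, $P_i(c,e)\neq\emptyset$, and $c\not\leq c'$ for every non-empty entry $(c',e')\neq(c,e)$.
\end{itemize}
An \emph{$i$-realization} of $\delta$ is a placement that puts pebble $\ell$ on the node or on a path in $P_i(c,e)$ given by entry $\ell$, uses equal paths for equal names, and leaves the pebbles of empty entries unplaced.

For such a $\delta$, we write $\delta\to^i_\ell\gamma$ if $\gamma$ is $i$-admissible for $A$, its entry $\ell$ is non-empty, and its other entries arise from those of $\delta$ as follows. Node entries and empty entries are unchanged. A name $(c,e)$ is replaced by a name $(c',e')$ with
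\[
c<c'\quad\text{and}\quad T[c,c')\equiv_iT[c',e')\equiv_iT[c,e),
\]
and equal names are replaced by equal names.
\end{definition}

Every $i$-admissible description has an $i$-realization. Its atomic statements can be read off the description: a placed node $z$ lies on the path for the name $(c,e)$ if and only if $z<c$, since $z\not\geq c$. The next lemma shows that $\to^i_\ell$ simulates a quantifier.

\begin{lemma}\label{lem:move}
Let $\delta$ be $i$-admissible for $A$.
\begin{enumerate}
\item[(a)] Any two $i$-realizations $s,s'$ of $\delta$ satisfy $(A,s)\equiv_i(A,s')$.
\item[(b)] If $s$ is an $i$-realization of $\delta$ and $o$ is an object of $A$, then $s[\ell\mapsto o]$ is an $i$-realization of some $\gamma$ with $\delta\to^i_\ell\gamma$.
\item[(c)] If $\delta\to^i_\ell\gamma$, then every $i$-realization of $\gamma$ has the form $s[\ell\mapsto o]$ for an $i$-realization $s$ of $\delta$.
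\end{enumerate}
\end{lemma}
\begin{proof}
(a) Change the path of one name $(c,e)$ at a time. By admissibility, all other placed objects are away from $c$, so Lemma~\ref{lem:comp}(b) applies.

(b) For each path $\pi$ placed by $s[\ell\mapsto o]$, we choose an infinite set $H_\pi\subseteq\pi$ such that all segments with both ends in $H_\pi$ are $\equiv_i$-equivalent. If $\pi$ carries a pebble other than $\ell$, it has a unique name $(c,e)$ in $\delta$, and we take a sequence witnessing $\pi\in P_i(c,e)$. Otherwise we apply Ramsey's theorem.

As the new name of $\pi$, take two members $c'<e'$ of $H_\pi$. Choose them deeper than the spine, all placed nodes, all nodes occurring in $\delta$, and all nodes common to two different placed paths. These are finitely many nodes, so the choice is possible. The resulting description is $i$-admissible and has the required properties.

(c) Let $s'$ be an $i$-realization of $\gamma$. Suppose that $(c,e)$ is replaced by $(c',e')$, and that $c'=c_0<c_1<\cdots$ witnesses that the path $\pi$ chosen by $s'$ is in $P_i(c',e')$. For $j\geq1$ we have $T[c,c_0)\equiv_iT[c_0,c_1)$ and $T[c_0,c_j)\equiv_iT[c_1,c_2)$. Lemma~\ref{lem:comp}(a) gives
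\[
T[c,c_j)\equiv_iT[c_0,c_2)\equiv_iT[c,e).
\]
So $c<c_0<c_1<\cdots$ witnesses $\pi\in P_i(c,e)$. Let $s$ agree with $s'$ on all pebbles except $\ell$. Equal names of $\delta$ then have equal paths. Realize entry $\ell$ of $\delta$ by the path already chosen for its name if there is one, and in any permitted way otherwise.\qed
\end{proof}

Let $\Eq_i(a,b,a',b')$ be the relation ``$a<b$, $a'<b'$ and $T[a,b)\equiv_iT[a',b')$''. The following lemma is the only place where fairness enters. Its proof is the merging argument of \cite{Tho81}.

\begin{lemma}\label{lem:live}
A name $(c,e)$ satisfies $P_i(c,e)\neq\emptyset$ if and only if
\[
\Ei z\,\exists u\,\bigl(\Eq_i(c,u,c,e)\wedge\Eq_i(c,z,u,z)\wedge\neg\exists z'(z'<z\wedge\Eq_i(c,z',u,z'))\bigr).
\]
\end{lemma}
\begin{proof}
Fix a path. Say that $u$ \emph{merges} at $z$ if $\Eq_i(c,z,u,z)$. By Lemma~\ref{lem:comp}(a), it then merges at all later nodes. Call $u$ \emph{good} if $\Eq_i(c,u,c,e)$ holds and $u$ merges somewhere on the path. Each good node has exactly one first merging point on the path, and each $z$ is the first merging point of finitely many nodes. The path therefore witnesses the formula if and only if it has infinitely many good nodes.

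If $c=c_0<c_1<\cdots$ witnesses membership in $P_i(c,e)$, then every $c_j$ with $j\geq1$ is good, as it merges at $c_{j+1}$. Conversely, put $c_0=c$ and choose good nodes $c_1<c_2<\cdots$ such that $c_j$ merges at $c_{j+1}$ for all $j\geq1$. Then $T[c_j,c_h)\equiv_iT[c,c_h)\equiv_iT[c,e)$ for all $j<h$.\qed
\end{proof}

It follows that $\delta\to^i_\ell\gamma$ is defined by an \FOi-formula of length $O(w^2)$, with $O(w)$ quantifiers and $O(w)$ occurrences of the symbol $\Eq_i$. For a segment, its two ends are additional arguments. Apart from the symbol $\Eq_i$, the formula does not depend on $i$.

The relation $\Eq_i$ has a non-elementary number of classes, and it is itself defined by quantification over paths. Nevertheless, it has a short definition, which we construct in Section~\ref{sec:types}.

\begin{proposition}\label{prop:eq}
$\Eq_r$ is defined on all trees by an \FOi-formula of length $O((r+1)w^2+w|\Gamma|)$ with $O(w)$ variables. It can be computed in time polynomial in $r$, $w$ and $|\Gamma|$.
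\end{proposition}

\begin{proof}[of Theorem~\ref{th:main}]
Let $\varphi$ have the variables $v_1,\dots,v_w$, the propositions $\Gamma$ and quantifier depth $r$. We work in the piece $T$. For every subformula $\xi$, we define an \FOi-formula $\xi^*(\delta)$, where $\delta=((c_1,e_1),\dots,(c_w,e_w))$ is a tuple of variables. The atoms $p(v_\ell)$, $v_\ell\leq v_m$ and $v_\ell\in v_m$ become $p(c_\ell)$, $c_\ell\leq c_m$ and $c_\ell<c_m$. Boolean connectives are kept, and
\[
(\exists v_\ell\,\xi)^*(\delta)=\exists\gamma\,\bigl(\delta\to^r_\ell\gamma\ \wedge\ \text{entry $\ell$ of $\gamma$ has the sort of $v_\ell$}\ \wedge\ \xi^*(\gamma)\bigr).
\]
Two tuples of variables, used alternately, suffice for $\delta$ and $\gamma$.

Let $\delta$ be $r$-admissible, and let $s$ be an $r$-realization that gives the free variables of $\xi$ values of the right sorts. We claim that $\xi^*(\delta)$ holds if and only if $T,s\models\xi$. Only the quantifier step needs an argument. If $T,s\models\exists v_\ell\,\xi$, then Lemma~\ref{lem:move}(b) and the induction hypothesis provide a suitable $\gamma$. Conversely, given $\gamma$, the induction hypothesis and Lemma~\ref{lem:move}(c) provide some $r$-realization of $\delta$ that satisfies $\exists v_\ell\,\xi$. By Lemma~\ref{lem:move}(a), so does $s$.

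Hence $\varphi$ is equivalent to the statement that $\varphi^*(\delta)$ holds for some $\delta$ with only empty entries. This sentence has length $O(w^2n)$ and contains $O(wn)$ occurrences of $\Eq_r$. By Proposition~\ref{prop:eq}, each can be replaced by a formula of length $O(w^2n)$, and all these copies can use the same $O(w)$ bound variables. Lemma~\ref{lem:fo} completes the proof.\qed
\end{proof}

Together with the linear translation of hybrid formulas into MPL, we get the following.

\begin{corollary}
MPL and $\bigcup_k\HE{k}$ can be translated into each other in polynomial time. There is a constant $k_0$ such that every formula of \CTLs\ with past of length $n$ has an equivalent \HE{k_0}-formula of length $O(n^2)$.
\end{corollary}

\section{Comparing Types by Short Formulas}\label{sec:types}

This section proves Proposition~\ref{prop:eq}. We describe the pebble game by a recursion in which path moves are simulated by names. Unfolding the recursion literally would take exponential space. We therefore first extend the abbreviation technique of \cite{FR79,Avi03} to the quantifier $\Ei$.

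\begin{lemma}\label{lem:iter}
Let $\bar x$ be a tuple of $h$ variables and let $\theta_0(\bar x)$ be quantifier-free. Let $\Theta(\bar x)$ be an \FOi-formula with $q$ quantifiers and $m\geq1$ occurrences of an additional $h$-ary symbol $R$. Let $R_0$ be the relation defined by $\theta_0$, and $R_{i+1}$ the relation defined by $\Theta$ when $R$ is interpreted as $R_i$. Then $R_r$ is defined by an \FOi-formula of length $O(|\theta_0|+h+r|\Theta|)$ with $O(h+q+m)$ variables, computable in time polynomial in this length.
\end{lemma}
\begin{proof}
Every tree has a path, so $\Ei z\,\top$ is true, while $\Ei z\,\bot$ is false. Hence, if $z$ is not free in $\beta$,
\[
(\Ei z\,\alpha)\wedge\beta\equiv\Ei z\,(\alpha\wedge\beta)\quad\text{and}\quad(\Ei z\,\alpha)\vee\beta\equiv\Ei z\,(\alpha\vee\beta).
\]
So \FOi\ has prenex normal forms of linear length, with the quantifiers $\exists$, $\forall$, $\Ei$ and $\neg\Ei\neg$.

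We code truth by the root and falsity by any other node. Let $\hat R_i(\bar x,g)$ mean $R_i(\bar x)\leftrightarrow\rt(g)$. Bring $\Theta(\bar x')\leftrightarrow\rt(g')$ into prenex form $\bar Q\,N$, using only variables different from $\bar x,g$. Let $R(\bar t_1),\dots,R(\bar t_{2m})$ be the occurrences of $R$ in the matrix $N$. Let $N'$ result from $N$ by replacing $R(\bar t_j)$ with $\rt(g_j)$, for new variables $\bar g=g_1,\dots,g_{2m}$. Then $\hat R_{i+1}(\bar x,g)$ is equivalent to
\begin{multline*}
\exists\bar x'\,\exists g'\,\Bigl(\bar x'=\bar x\wedge g'=g\ \wedge\\
\bar Q\,\exists\bar g\,\Bigl(N'\wedge\forall\bar x\,\forall g\,\Bigl(\bigl(\textstyle\bigvee_j(\bar x=\bar t_j\wedge g=g_j)\bigr)\to\hat R_i(\bar x,g)\Bigr)\Bigr)\Bigr).
\end{multline*}
Indeed, the universally quantified part forces each $g_j$ to code the truth value of $R_i(\bar t_j)$. This formula has length $O(|\Theta|)$. It contains $\hat R_i$ once, with exactly the arguments $\bar x,g$, so it can be substituted into itself without renaming variables. We nest it $r$ times around $\theta_0(\bar x)\leftrightarrow\rt(g)$, and express $R_r(\bar x)$ as $\exists g\,(\rt(g)\wedge\hat R_r(\bar x,g))$.\qed
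\end{proof}

\begin{proof}[of Proposition~\ref{prop:eq}]
We apply Lemma~\ref{lem:iter} to a symbol $R(a,b,\delta;a',b',\delta')$ of arity $4w+4$, and maintain the following invariant.
\begin{quote}
$(*_i)$ If $\delta$ and $\delta'$ are $i$-admissible for the segments $A=T[a,b)$ and $A'=T[a',b')$, with $i$-realizations $s$ and $s'$, then $R_i(a,b,\delta;a',b',\delta')$ holds if and only if $(A,s)\equiv_i(A',s')$.
\end{quote}
Nothing is required for other arguments. The atomic statements about a realization are determined by its description, so $(*_0)$ is achieved by a quantifier-free formula $\theta_0$ of length $O(w^2+w|\Gamma|)$.

Now assume $(*_i)$, and let $R$ be interpreted as $R_i$. There is an apparent circularity. To simulate a move with $i+1$ rounds left, we must push down the existing names without changing their types, and this requires $\Eq_{i+1}$. However, in the first round of a game no names exist yet. This allows us to proceed in three steps.

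\smallskip\noindent\emph{Step 1: defining $\Eq_i$.}
Descriptions with only empty entries are admissible. If $a<b$, such a description can be written with the entries $(b,a)$. So $\Eq_i$ is defined by $a<b\wedge a'<b'$ and a single occurrence of $R$.

\smallskip\noindent\emph{Step 2: defining $\Eq_{i+1}$.}
Call a description \emph{single} if its first entry is its only non-empty one. By Lemma~\ref{lem:move}(b), every placement of pebble~$1$ alone is an $i$-realization of a single $i$-admissible description. Conversely, every such description has an $i$-realization. In the first round all pebbles are interchangeable. By $(*_i)$, we therefore have $A\equiv_{i+1}A'$ if and only if
\begin{itemize}
\item $A\equiv_iA'$, and
\item for every single $\gamma$ that is $i$-admissible for $A$, there is a single $\gamma'$, $i$-admissible for $A'$, with $R(a,b,\gamma;a',b',\gamma')$, and vice versa.
\end{itemize}
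We write the empty entries as in Step~1, so a single description is given by two nodes. Its admissibility is expressed by Lemma~\ref{lem:live} and Step~1. This defines $\Eq_{i+1}$ with $O(1)$ quantifiers, $O(1)$ occurrences of $R$, and length $O(w)$.

\smallskip\noindent\emph{Step 3: defining $R_{i+1}$.}
By Step~2, the relations $\to^{i+1}_\ell$ are available. Let $\Theta$ state that
\begin{itemize}
\item $R(a,b,\delta;a',b',\delta')$, and
\item for every $\ell$ and every $\gamma$ with $\delta\to^{i+1}_\ell\gamma$ in $A$, there is a $\gamma'$ with $\delta'\to^{i+1}_\ell\gamma'$ in $A'$ and $R(a,b,\gamma;a',b',\gamma')$, and vice versa.
\end{itemize}

To verify $(*_{i+1})$, let $\delta$ be $(i+1)$-admissible for $A$, with $(i+1)$-realization $s$. We compare two sets of $\equiv_i$-classes: those of the pairs $(A,s[\ell\mapsto o])$, where $o$ is an object of $A$, and those of the $(i+1)$-realizations of the descriptions $\gamma$ with $\delta\to^{i+1}_\ell\gamma$. The first set is contained in the second by Lemma~\ref{lem:move}(b). By Lemma~\ref{lem:move}(c), a member of the second is the class of some $(A,\tilde s[\ell\mapsto\tilde o])$, where $\tilde s$ is an $(i+1)$-realization of $\delta$. As $(A,\tilde s)\equiv_{i+1}(A,s)$ by Lemma~\ref{lem:move}(a), this class also belongs to the first set. So the two sets are equal, and the same holds for $\delta'$.

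Moreover, $(i+1)$-admissible descriptions are $i$-admissible, and their $(i+1)$-realizations are $i$-realizations. By $(*_i)$, the displayed occurrences of $R$ thus test equality of $\equiv_i$-classes. Hence $\Theta$ states precisely the definition of $(A,s)\equiv_{i+1}(A',s')$.

\smallskip
The formula $\Theta$ does not depend on $i$. To keep it short, we do not write the condition ``for every $\ell$'' as a conjunction. Instead we quantify over $w$ nodes $t_1,\dots,t_w$ of which exactly one, namely $t_\ell$, is the root, and guard the conditions on entry $j$ by $\rt(t_j)$ or its negation. Then $\Theta$ contains $O(w)$ copies of the formula of Step~2. It has length $O(w^2)$, with $O(w)$ quantifiers and $O(w)$ occurrences of $R$. Lemma~\ref{lem:iter} yields a formula for $R_r$ within the claimed bounds, and Step~1 turns it into a formula for $\Eq_r$.\qed
\end{proof}

\section{Conclusion}\label{sec:concl}

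On trees, once nodes can be named, the fairness modality is the only statement about infinite paths that is needed. It replaces the path quantifiers of MPL with polynomial overhead in length and linear overhead in variables. For the path formulas of \CTLs, two additional variables and linearly many subformulas are enough. If size is ignored, one variable together with past modalities captures \CTLs, and each further variable only raises the counting threshold by one.

Several questions remain.
\begin{itemize}
\item Does \CTLs\ have a polynomial translation into \HE{1}? We have no superpolynomial lower bound, so we do not know whether two variables are optimal in Theorem~\ref{th:two} for $k=0$.
\item Theorem~\ref{th:two} counts distinct subformulas, and its formulas may be exponentially long when written out. Theorem~\ref{th:main} gives polynomial length, but with a larger constant number of variables. Can two variables and polynomial length be achieved together?
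\item Can Theorem~\ref{th:main} be improved to $w+O(1)$ variables, or to linear length for fixed $w$?
\item Our one-variable translation applies past modalities to formulas containing the variable. It leaves open the exact power of the pure future logics of \cite{Weber07}.
\end{itemize}

\end{document}
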